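\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bpi}{\boldsymbol\pi}

\title[Exact Recovery Time versus Message Dimension]{Exact Recovery Time versus Message Dimension in\\ Linear Time-Invariant Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Alexandru, Pequito, Jadbabaie and Pappas proposed a scheme in which $m$ sensors exchange scalars, and each sensor reconstructs an $n$-dimensional plant together with the states of all the other sensors. This takes up to $n+m$ steps. We ask how much faster the sensors can be if they need only the plant, may use any linear time-invariant update with any amount of private memory, and broadcast $d$ numbers per step. As in the original scheme, recovery must be exact and the initial states of the other sensors are unknown.

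We obtain three results for observable plants and strongly connected directed networks of diameter at most $D$. First, we construct networks with $n,D=O(\sqrt m)$ on which every such protocol with $d=1$ needs $m/2-1$ steps, so that the original scheme is asymptotically within a factor of two of optimal there. Second, if $g\le n$ bounds the geometric multiplicities of the nonzero eigenvalues of the plant, then the optimal worst-case time is $\Theta(n+nD/g)$ for $d=g$ and $\Theta(n+D)$ for $d\ge 2g$. Third, for $g<d<2g$ we prove the worst-case lower bound $\Omega(n+D\min\{n/g,\,g/(d-g)\})$, and match it within a factor $O(\log n)$ whenever $d-g\ge 3\lceil 2\log_2(n+1)\rceil$ or $g\ge\sqrt n$.
\end{abstract}

\maketitle

\section{INTRODUCTION}

A plant monitored by a network of sensors is often observable from the network as a whole but from no single sensor. Most distributed observers handle this by exchanging state estimates, so their messages grow with the plant. Alexandru, Pequito, Jadbabaie and Pappas~\cite{APJP16} showed that much less communication can suffice. In their scheme, each of $m$ sensors broadcasts one scalar state and updates it with fixed linear weights. The weights make the $n$ plant states and the $m$ sensor states jointly observable from every sensor. Each sensor can then recover the plant exactly, within $n+m$ steps and without any initialization of the network.

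In a large network, $n+m$ steps is a long wait. A sensor with few neighbors needs about that long to learn all the sensor states, but these are only a means of learning the plant. The evident obstacles to learning the plant alone are its order $n$ and the diameter $D$ of the network. One may therefore hope that better weights, or more memory at the sensors, give recovery in $O(n+D)$ steps. The effect of multi-dimensional sensor states is a question raised in the conclusions of~\cite{APJP16}.

We show that no linear time-invariant update with scalar messages achieves this in general. For plants with simple eigenvalues on strongly connected directed networks, the optimal worst-case time is $\Theta(nD)$, however much private memory is available. Broadcasting a second scalar reduces it to $\Theta(n+D)$.

These two facts are the ends of a trade-off. If the plant has a nonzero eigenvalue of geometric multiplicity $g$, then some networks need messages of dimension $d\ge g$ for recovery to be possible at all. For $g\le d\le 2g$, we prove that exact recovery takes time
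\begin{equation}\label{law}
\Omega\Big(n+D\,\min\Big\{\frac ng,\ \frac{g}{d-g}\Big\}\Big)
\end{equation}
in the worst case. The reason is that a message must carry information both toward the rest of the network and away from it. With few spare dimensions the two flows overlap. The overlap lets the unknown initial states travel along a path much longer than the diameter.

\subsection*{Related Work}

The closest works are~\cite{APJP16} and its sequel~\cite{APJP17}, which treats memoryless sensors and minimum-cost topologies. Both study whether finite-time recovery is possible, and neither optimizes its duration. Distributed observers that exchange estimates are developed in~\cite{PM,WM,MS}. Finite-time convergence is obtained in~\cite{MRBS} by also exchanging counters that measure the age of information.

In finite-time consensus, a node removes the transient of the network by filtering with a minimal polynomial~\cite{SH,Yuan}, and the weights can be tuned to lower its degree~\cite{WO}. Our upper bounds use this device. On the side of lower bounds, Hendrickx et al.~\cite{HJOV} showed that on some graphs memoryless linear consensus cannot finish in a number of steps equal to the diameter. Olshevsky and Tsitsiklis~\cite{OT} proved a quadratic bound for time-invariant averaging on a line by nodes with a single scalar state. It is also known that a unique shortest path in the graph of a matrix bounds the degree of its minimal polynomial from below; see~\cite{Ahmadi} and, for trees,~\cite{KS}. Our lower bound builds on this last idea. Here, however, the path is far from shortest, the designer may set weights to zero, and the nodes have arbitrary linear dynamics and vector messages. In network coding, unknown initial states on cyclic networks are considered in~\cite{LP}, with the aim of identifying the code. We are not aware of an earlier bound of the form~\eqref{law}, even for $d=g=1$.

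The paper makes three contributions. The first is the lower bound~\eqref{law}. The second is a protocol that attains it within a constant factor for $d=g$, and that has the form used in~\cite{APJP16} when $d=g=1$. The third is a protocol that attains it within a logarithmic factor once $d-g$ is at least a constant multiple of $\log n$. This protocol rests on a partition of the network into small parts such that the necessary routes change part only $O(\log n)$ times.

Section~\ref{sec:problem} defines the protocols and the problems, and Section~\ref{sec:prelim} collects the algebraic tools. The bounds are proved in Section~\ref{sec:main} and evaluated on one network in Section~\ref{sec:example}. Section~\ref{sec:concl} states what remains open.

\section{PROBLEM STATEMENT}\label{sec:problem}

The plant and its scalar measurements are
\begin{equation}\label{plant}
\mathbf x[k+1]=\mathbf A\mathbf x[k],\qquad y_i[k]=\mathbf c_i\mathbf x[k],\quad i\in\mathcal V=\{1,\dots,m\},
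\end{equation}
with $\mathbf x[k]\in\mathbb R^n$. The matrix $\mathbf C$ has rows $\mathbf c_i$, some of which may be zero, and $(\mathbf A,\mathbf C)$ is assumed observable. The \emph{multiplicity} of the plant is the largest geometric multiplicity of a nonzero eigenvalue of $\mathbf A$.

The communication graph $\mathcal G$ on $\mathcal V$ is directed and strongly connected. We write $j\to i$ if $j$ transmits to $i$, where $j\ne i$, and $\dist(j,i)$ for the length of a shortest path from $j$ to $i$. The diameter is the largest of these distances.

\begin{definition}[Protocol]
A protocol of width $d$ gives each sensor a real state $\bxi_i$ of any finite dimension and constant matrices such that
\begin{equation}\label{protocol}
\bxi_i[k+1]=\mathbf F_i\bxi_i[k]+\mathbf b_iy_i[k]+\sum_{j\to i}\mathbf W_{ij}\mathbf z_j[k],
\qquad \mathbf z_i[k]=\mathbf H_i\bxi_i[k]\in\mathbb R^d .
\end{equation}
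The message $\mathbf z_i$ is broadcast to all out-neighbors of $i$. The protocol has no private memory if $\bxi_i=\mathbf z_i$ for all $i$. \hfill$\diamond$
\end{definition}

The matrices may depend on $\mathbf A$, $\mathbf C$ and $\mathcal G$, and the entire model is known to every sensor. The scheme of~\cite{APJP16} is the case of width one, no private memory and $\mathbf b_i=1$.

\begin{definition}[Recovery time]
Sensor $i$ recovers the plant in $T$ steps if, over all initial conditions of the plant and of the sensors, $\mathbf x[T]$ is a function of
\[
\bxi_i[0],\qquad y_i[k],\qquad \mathbf z_j[k]\ \ (j\to i),\qquad 0\le k<T .
\]
The recovery time of a protocol is the least $T$ for which this holds at every sensor. \hfill$\diamond$
\end{definition}

The decoding function is unrestricted, but by linearity it can be taken linear. Our lower bounds use invertible matrices $\mathbf A$, so they apply equally to the recovery of $\mathbf x[0]$.

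For integers $1\le g\le n$ and $D\ge1$, let $T^*(n,g,d,D)$ be the least $T$ with the following property: every plant of order at most $n$ and multiplicity at most $g$, on every graph of diameter at most $D$, admits a protocol of width $d$ with recovery time at most $T$. The number of sensors is not restricted. Widths $d<g$ are insufficient in general (see Lemma~\ref{listener}), so we assume $d\ge g$ and call $e=d-g$ the \emph{spare width}.

\emph{Problem 1.} Find a lower bound on $T^*(n,g,d,D)$. \hfill$\circ$

\emph{Problem 2.} Attain this bound when there is no spare width, and in particular with scalar sensor states. \hfill$\circ$

\emph{Problem 3.} Determine how much time is saved by spare width, or by reciprocal links. \hfill$\circ$

\section{PRELIMINARIES AND TERMINOLOGY}\label{sec:prelim}

The \emph{transform} of a sequence $\mathbf z$ is $\hat{\mathbf z}(s)=\sum_{k\ge0}\mathbf z[k]s^{-k-1}$. All transforms below are rational, and ranks of rational matrices are taken over $\mathbb R(s)$. A nonzero rational vector can be written as $s^{-\omega}(\mathbf a+O(1/s))$ for $s\to\infty$, with $\mathbf a\ne0$. We call $\omega$ its \emph{order} and $\mathbf a$ its \emph{leading coefficient}. Vectors with linearly independent leading coefficients are independent over $\mathbb R(s)$: after each is multiplied by its $s^{\omega}$, some maximal minor has a nonzero limit.

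The first lemma says that a system with a long delay has many free responses. Its proof is the standard column reduction of linear systems theory~\cite{Kailath}.

\begin{lemma}\label{delay}
Suppose that $\mathbf\Pi(s)=\mathbf H(s\mathbb I-\mathbf F)^{-1}\mathbf B$ has rank $r$ and is $O(s^{-M})$. Then the sequences $(\mathbf H\mathbf F^k\bxi)_{0\le k<M}$, as $\bxi$ varies, form a space of dimension at least $rM$. \hfill$\diamond$
\end{lemma}

\begin{proof}
Take independent columns $\bpi_1,\dots,\bpi_r$ of $\mathbf\Pi$, of orders $\omega_i\ge M$. Suppose that their leading coefficients satisfy a nontrivial relation with coefficients $\alpha_i$. Among the indices with $\alpha_i\ne0$, choose $j$ with the smallest order, and replace $\bpi_j$ by $\sum_i\alpha_is^{\omega_i-\omega_j}\bpi_i$. This increases $\omega_j$ and multiplies every $r\times r$ minor by $\alpha_j$. The sum of the orders cannot exceed the order of a nonzero minor, so the process stops. At that point the leading coefficients are independent, every order is at least $M$, and each $\bpi_i$ is $\mathbf\Pi$ times a polynomial vector.

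For a polynomial vector $\mathbf p=\sum_j\mathbf p_js^j$, the strictly proper part of $\mathbf\Pi\mathbf p$ is $\mathbf H(s\mathbb I-\mathbf F)^{-1}\sum_j\mathbf F^j\mathbf B\mathbf p_j$. Hence, for $0\le\tau<M$, the strictly proper vector $s^{\omega_i-\tau-1}\bpi_i$ is the transform of a free response. This response is zero before time $\tau$ and equals the leading coefficient of $\bpi_i$ at time $\tau$. The $rM$ responses so obtained are independent on the times $0,\dots,M-1$.
\end{proof}

Let $\Lambda$ be the set of nonzero eigenvalues of $\mathbf A$ with nonnegative imaginary part. If $\Lambda$ is empty, then $\mathbf x[n]=0$ and our upper bounds are trivial, so we assume that it is not. By observability, $\mathbf C$ is injective on each eigenspace of $\mathbf A$. For each $\lambda\in\Lambda$, we fix a set $\mathcal B_\lambda\subseteq\mathcal V$ such that the functionals $\mathbf c_t$, $t\in\mathcal B_\lambda$, form a basis of the dual of $\ker(\mathbf A-\lambda\mathbb I)$. For a plant of multiplicity at most $g$,
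\[
|\mathcal B_\lambda|\le g\qquad\text{and}\qquad \sum_{\lambda\in\Lambda}|\mathcal B_\lambda|\le n .
\]

The adjacency matrix of a set of links has entry $1$ in position $(i,j)$ when $j\to i$ belongs to the set. For any nonnegative matrix $\mathbf E$, any $\lambda\ne0$ and all small $\varepsilon>0$,
\begin{equation}\label{resolvent}
[(\lambda\mathbb I-\varepsilon\mathbf E)^{-1}]_{vt}=\sum_{j\ge0}\varepsilon^j\lambda^{-j-1}[\mathbf E^j]_{vt}.
\end{equation}
If $v$ is reachable from $t$ in the graph of $\mathbf E$, this series has a nonzero term, and so its sum is nonzero for all small $\varepsilon>0$.

\section{MAIN RESULTS}\label{sec:main}

Theorem~\ref{lower} answers \emph{Problem 1} with an explicit family of networks. Theorem~\ref{nospare} answers \emph{Problem 2}. For \emph{Problem 3}, Theorem~\ref{double} treats doubled width and reciprocal links, and Theorem~\ref{spare} treats smaller spare width. Theorem~\ref{summary} combines these results into bounds on $T^*$.

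\subsection{Solution to Problem 1}

Call a sensor $a$ a \emph{listener of $v$} if $\mathbf c_a=0$ and $v$ is its only in-neighbor. If a listener recovers the plant, then the message of $v$ must carry the plant at full rank. If it does so quickly, then that message cannot carry many transients.

\begin{lemma}\label{listener}
Suppose that, under a protocol of width $d$, a listener $a$ of $v$ recovers the plant in $T$ steps. Let $\mathbf X\in\mathbb R^{n\times g}$ have rank $g$ and satisfy $\mathbf A\mathbf X=\lambda\mathbf X$ with $\lambda\ne0$.
\begin{enumerate}
\item[(i)] Let the columns of $\mathbf Z_v(s)$ be the transforms of $\mathbf z_v$ when $\mathbf x[0]$ is a column of $\mathbf X$ and all sensors start at zero. Then $\rank\mathbf Z_v=g$. In particular, $d\ge g$.
\item[(ii)] For every $M$, the sequences $(\mathbf z_v[k])_{0\le k<M}$ produced by initial conditions with $\mathbf x[0]=0$ and $\bxi_a[0]=0$ form a space of dimension at most $(d-g)M+g(T-1)$. \hfill$\diamond$
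\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $T\ge1$. The decoder of $a$ is valid from every initial condition, and hence at every time. Thus there are matrices $\mathbf J$ and $\mathbf R_j$ such that
\[
\mathbf x[k+T]=\mathbf J\bxi_a[k]+\sum_{j=0}^{T-1}\mathbf R_j\mathbf z_v[k+j],\qquad k\ge0 .
\]
Put $\mathbf R(s)=\mathbf J(s\mathbb I-\mathbf F_a)^{-1}\mathbf W_{av}+\sum_j\mathbf R_js^j$. When $\bxi_a[0]=0$, taking transforms gives
\begin{equation}\label{decoder}
\mathbf R(s)\hat{\mathbf z}_v(s)=(s\mathbb I-\mathbf A)^{-1}\mathbf x[T]+\mathbf p(s),
\end{equation}
where $\mathbf p$ is a polynomial that depends linearly on $\mathbf z_v[0],\dots,\mathbf z_v[T-2]$.

By~\eqref{decoder}, $\mathbf R\mathbf Z_v$ equals $\lambda^T(s-\lambda)^{-1}\mathbf X$ plus a polynomial matrix. One of its $g\times g$ minors therefore has a pole of order $g$ at $\lambda$, and is nonzero. This proves (i), and also shows that $\rank\mathbf R\ge g$.

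For (ii), consider the trajectories in question on which $\mathbf z_v$ vanishes before time $\tau$, and let $\mathcal Z_\tau\subseteq\mathbb R^d$ be the space of their values $\mathbf z_v[\tau]$. The dimension to be bounded is $\sum_{\tau<M}\dim\mathcal Z_\tau$. If $\tau\ge T-1$, then~\eqref{decoder} gives $\mathbf R\hat{\mathbf z}_v=0$ on these trajectories. Independent values $\mathbf z_v[\tau]$ are leading coefficients of independent vectors in $\ker\mathbf R$, so $\dim\mathcal Z_\tau\le d-g$. For the at most $T-1$ earlier values of $\tau$, we use $\dim\mathcal Z_\tau\le d$.
\end{proof}

The hard network is a long directed ring whose diameter is made small by a hub.

\begin{definition}[The instance $\mathcal I(K,\ell,g)$]\label{instance}
Let $K\ge2$, $\ell\ge4$ and $g\ge1$. The network consists of a hub $h$, a sensor $a_0$ and $K$ stages. Stage $j$ consists of a junction $u_j$, a directed path of $\ell-4$ relays, $g$ sensors $t_{j1},\dots,t_{jg}$ in parallel, and two sensors $v_j$ and $a_j$. Its links are
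\[
u_j\ \to\ \underbrace{\bullet\to\cdots\to\bullet}_{\ell-4\text{ relays}}\ \to\ \{t_{j1},\dots,t_{jg}\}\ \to\ v_j\ \to\ a_j\ \to\ u_{j+1},
\]
where $u_{K+1}$ means $h$. The remaining links are $h\to a_0\to u_1$ and the spokes $h\to u_j$ and $u_j\to h$ for $1\le j\le K$.

The plant is $\mathbf A=\diag(\lambda_1\mathbb I_g,\dots,\lambda_K\mathbb I_g)$, where the $\lambda_j$ are any distinct nonzero real numbers. Sensor $t_{ji}$ measures coordinate $i$ of block $j$, and all other rows of $\mathbf C$ are zero. \hfill$\diamond$
\end{definition}

The plant is observable, with order $Kg$ and multiplicity $g$, and there are $m=K(\ell+g-1)+2$ sensors. Every sensor is within distance $\ell$ of the hub in both directions, so the diameter is at most $2\ell$. Sensor $a_0$ is a listener of $h$, and $a_j$ is a listener of $v_j$.

\begin{theorem}\label{lower}
On $\mathcal I(K,\ell,g)$, the recovery time of every protocol of width $g+e$ satisfies
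\[
T\ \ge\ 1+(K\ell-2)\Big(\frac12-\frac{Ke}{g}\Big).
\]
In particular, on $\mathcal I(n,\ell,1)$ every protocol of width one has $T\ge n\ell/2=m/2-1$. \hfill$\diamond$
\end{theorem}

\begin{proof}
Assume that $T$ is finite and put $d=g+e$. To each link $j\to i$, associate the $d\times d$ transfer matrix
\[
\mathbf U_{ij}(s)=\mathbf H_i(s\mathbb I-\mathbf F_i)^{-1}\mathbf W_{ij}=O(1/s).
\]
Let $\mathbf\Phi_j$ be the sum, over the $g$ paths from $u_j$ to $v_j$ within stage $j$, of the products of these matrices. For $j<K$, let $\mathbf\Psi_j=\mathbf U_{u_{j+1}a_j}\mathbf U_{a_jv_j}$. Then $\mathbf\Phi_j=O(s^{-(\ell-2)})$ and $\mathbf\Psi_j=O(s^{-2})$.

\emph{Step 1: all these matrices have rank at least $g$.} Let $\mathbf Z_i^{(j)}$ be the $d\times g$ response of $\mathbf z_i$ to block $j$ of the plant, with all sensors starting at zero. By Lemma~\ref{listener}(i), it has rank $g$ whenever $i$ has a listener.

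Choose $j'\ne j$. The measurements in stage $j$ vanish on block $j'$, so $\mathbf Z_{v_j}^{(j')}=\mathbf\Phi_j\mathbf Z_{u_j}^{(j')}$. Hence $\rank\mathbf\Phi_j\ge g$.

Next, let $j<K$, and let $\mathcal U$ consist of $u_j$ and all sensors outside stage $j$. The measurements in $\mathcal U$ vanish on block $j$, and the only link entering $\mathcal U$ is $a_j\to u_{j+1}$. The responses $\mathbf Z_i^{(j)}$, $i\in\mathcal U$, therefore solve a linear system whose only forcing term is $\mathbf\Psi_j\mathbf Z_{v_j}^{(j)}$, at $u_{j+1}$. The matrix of this system is $\mathbb I-(\mathbf U_{ii'})_{i,i'\in\mathcal U}$, with zero blocks for absent links. It is invertible because it tends to $\mathbb I$ as $s\to\infty$. Thus $\mathbf Z_h^{(j)}=\mathbf\Theta\,\mathbf\Psi_j\mathbf Z_{v_j}^{(j)}$ for some rational matrix $\mathbf\Theta$, and $\rank\mathbf\Psi_j\ge g$.

\emph{Step 2: without the hub, the ring has many transients.} Put $M=K\ell-2$ and
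\[
\mathbf\Pi=\mathbf\Phi_K\mathbf\Psi_{K-1}\mathbf\Phi_{K-1}\cdots\mathbf\Psi_1\mathbf\Phi_1=O(s^{-M}).
\]
Each of the $2K-1$ factors has nullity at most $e$, so $\rank\mathbf\Pi\ge d-(2K-1)e$.

Let $\mathcal Q=\mathcal V\setminus\{h,a_0,u_1,a_K\}$. Consider the space of initial conditions with $\mathbf x[0]=0$ and $\bxi_i[0]=0$ for $i\notin\mathcal Q$. Let $\Gamma$ be the linear map that sends such an initial condition to
\[
\big(\mathbf z_h[k],\,\mathbf z_{v_K}[k]\big)_{0\le k<M}.
\]
Let $\Gamma^\circ$ be the same map for the modified network in which every $\mathbf W_{ih}$ is replaced by zero. In the modified network, $\mathbf z_{a_0}$ and $\mathbf z_{u_1}$ stay at zero. The sensors in $\mathcal Q$ form a system with input $\mathbf z_{u_1}$, output $\mathbf z_{v_K}$ and transfer matrix $\mathbf\Pi$. Lemma~\ref{delay} gives
\[
\rank\Gamma^\circ\ge\big(d-(2K-1)e\big)M .
\]

\emph{Step 3: the hub cannot remove them.} If an initial condition lies in $\ker\Gamma$, then the hub sends only zeros before time $M$. The original and modified trajectories then agree up to time $M$. Hence $\ker\Gamma\subseteq\ker\Gamma^\circ$, and $\rank\Gamma\ge\rank\Gamma^\circ$. On the other hand, Lemma~\ref{listener}(ii), applied to the listeners $a_0$ and $a_K$, gives $\rank\Gamma\le2eM+2g(T-1)$. Therefore
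\[
2g(T-1)\ \ge\ \big(d-(2K+1)e\big)M\ =\ (g-2Ke)M,
\]
which is the claim.
\end{proof}

\begin{remark}
The large degree of the hub is inessential. Replace the spokes by a binary out-tree from $h$ to the junctions and a separate binary in-tree from the junctions to $h$. In Step 2, keep the new sensors outside $\mathcal Q$, so that the out-tree stays at zero in the modified network. The bound in terms of $K$ and $\ell$ is unchanged. The diameter is at most $2\ell+2\lceil\log_2K\rceil$, and for $g=1$ all degrees are bounded. The zero rows of $\mathbf C$ are also inessential: those sensors may all measure one additional decoupled mode with a new nonzero eigenvalue, which is set to zero in the proof. \hfill$\diamond$
\end{remark}

\subsection{Solution to Problem 2}

In all our protocols, $\bxi_i$ consists of $\mathbf z_i$ and possibly some registers that hold past messages. The measurement enters only through a term $\mathbf b_iy_i[k]$, with $\mathbf b_i\in\mathbb R^d$, added to $\mathbf z_i[k+1]$. We describe each protocol with these terms omitted, and call the result the \emph{unforced network}. The vectors $\mathbf b_i$ are chosen last, by a genericity argument of the kind used in linear network coding~\cite{KM}.

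A \emph{filter of length $q$} assigns to each sensor $v$ a linear function $\mathbf f_v\in\mathbb R^d$ of $\mathbf z_v[0],\dots,\mathbf z_v[q]$ that vanishes on every trajectory of the unforced network. When inputs are added, $\mathbf f_v$ depends on the inputs but not on the initial state. Define the \emph{gain} $\mathbf G_{vt}(\lambda)\in\mathbb C^{d\times d}$ by letting $\mathbf G_{vt}(\lambda)\bbeta$ be the value of $\mathbf f_v$ when the only input is $\lambda^k\bbeta$, added to $\mathbf z_t[k+1]$. The gain can be computed on any one trajectory with this input, for instance one proportional to $\lambda^k$.

\begin{lemma}\label{decode}
Suppose that an unforced network has a filter of length $q$. Suppose also that, for each $v\in\mathcal V$ and $\lambda\in\Lambda$, there are vectors $\bbeta_t\in\mathbb C^d$ such that the vectors $\mathbf G_{vt}(\lambda)\bbeta_t$, $t\in\mathcal B_\lambda$, are linearly independent. Then, for almost all real $\mathbf b_1,\dots,\mathbf b_m$, the recovery time is at most $n+q$.

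For a plant of multiplicity at most $g$, such vectors exist if all the gains $\mathbf G_{vt}(\lambda)$ with $t\in\mathcal B_\lambda$ have rank at least $g$. \hfill$\diamond$
\end{lemma}

\begin{proof}
We have $\mathbf f_v=\mathbf Q_v\mathbf x[0]$ for a matrix $\mathbf Q_v$ that depends linearly on the $\mathbf b_t$. If $\mathbf A\mathbf w=\lambda\mathbf w$, then
\[
\mathbf Q_v\mathbf w=\sum_{t\in\mathcal V}(\mathbf c_t\mathbf w)\,\mathbf G_{vt}(\lambda)\mathbf b_t .
\]
Fix $v$ and $\lambda\in\Lambda$. With $\mathbf b_t=\bbeta_t$ on $\mathcal B_\lambda$ and $\mathbf b_t=0$ elsewhere, this map is injective on the eigenspace of $\lambda$. So one of its maximal minors is a nonzero polynomial in the $\mathbf b_t$, and is nonzero for almost all real choices. There are finitely many pairs $(v,\lambda)$, and conjugate eigenvalues follow by conjugation. Hence, for almost all real choices, every $\mathbf Q_v$ is injective on every eigenspace with a nonzero eigenvalue.

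For such a choice, $\mathbf A$ is nilpotent on the unobservable subspace of $(\mathbf A,\mathbf Q_v)$. By time invariance, sensor $v$ obtains $\mathbf Q_v\mathbf x[k]$ from its own messages $\mathbf z_v[k],\dots,\mathbf z_v[k+q]$. The values for $0\le k<n$ determine $\mathbf x[0]$ modulo the unobservable subspace, and therefore determine $\mathbf x[n+q]$.

For the last statement, choose the at most $g$ vectors $\bbeta_t$ one after another.
\end{proof}

The next protocol gives each coordinate of the message a small strongly connected core. The other sensors only relay what the core produces.

\begin{theorem}\label{nospare}
Let the plant have multiplicity at most $g$, let $\mathcal G$ have diameter at most $D$, and let $d\ge g$. There is a protocol of width $d$ without private memory whose recovery time is at most
\[
n+\min\big\{m,\ (\lceil n/d\rceil+1)D\big\}.
\]
If $d=1$, it can be taken to have $\mathbf b_i=1$ and nonzero self-weights, as in~\cite{APJP16}, with some links possibly given weight zero. \hfill$\diamond$
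\end{theorem}

\begin{proof}
List the pairs $(\lambda,t)$ with $t\in\mathcal B_\lambda$, keeping pairs with the same $\lambda$ consecutive, and assign them cyclically to the coordinates $1,\dots,d$. Each coordinate receives at most $\lceil n/d\rceil$ pairs. Since $|\mathcal B_\lambda|\le d$, pairs with the same $\lambda$ receive different coordinates.

For coordinate $l$, join the sensors of its pairs by shortest paths into a closed walk. (If it has no pairs, take any single sensor.) The vertex set $\mathcal S_l$ of this walk has at most $\lceil n/d\rceil D$ elements. Attach all other sensors by a shortest-path forest directed away from $\mathcal S_l$, which has depth at most $D$. Let $\mathbf E_l$ be the adjacency matrix of the walk and the forest. In the unforced network, the vector of $l$th coordinates is updated by the matrix $\mathbf W_l=\varepsilon(\mathbb I+\mathbf E_l)$.

This matrix is block triangular. One diagonal block has size $|\mathcal S_l|$, and the other is annihilated by $(s-\varepsilon)^D$. Its minimal polynomial $\mu_l(s)=\sum_j\mu_{lj}s^j$ thus has degree at most $q=\min\{m,(\lceil n/d\rceil+1)D\}$. Let coordinate $l$ of $\mathbf f_v$ be coordinate $l$ of $\sum_j\mu_{lj}\mathbf z_v[j]$. This is a filter of length $q$, and its gains are diagonal, with entries
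\[
[\mathbf G_{vt}(\lambda)]_{ll}=\mu_l(\lambda)\,[(\lambda\mathbb I-\mathbf W_l)^{-1}]_{vt}.
\]
For small $\varepsilon>0$ the first factor is nonzero. By~\eqref{resolvent}, so is the second whenever $t\in\mathcal S_l$. Lemma~\ref{decode} now applies, with $\bbeta_t$ the unit vector of the coordinate assigned to $(\lambda,t)$.

If $d=1$, we may take all the scalars $\mathbf b_i$ nonzero. Dividing the state of sensor $i$ by $\mathbf b_i$ then gives the stated form.
\end{proof}

\subsection{Solution to Problem 3}

We begin with two cases in which the inward and outward flows can be separated completely. Both adapt the classical pattern of collecting data along one tree and broadcasting along another~\cite{Peleg}.

\begin{theorem}\label{double}
Let the plant have multiplicity at most $g$, and let $\mathcal G$ have diameter at most $D$. There is a protocol of width $d$ with recovery time at most $n+2D+1$ in each of the following cases:
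\begin{enumerate}
\item[(i)] $d\ge2g$, in which case no private memory is needed;
\item[(ii)] $d\ge g$ and every link is reciprocal, in which case each sensor stores only its own previous message. \hfill$\diamond$
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a sensor $\rho$ and put $q=2D+1$. In both cases we show that $\mathbf f_v=\mathbf z_v[q]$ is a filter whose gains have rank at least $g$, and then apply Lemma~\ref{decode}.

(i) Take a shortest-path in-tree and a shortest-path out-tree rooted at $\rho$. Each message contains two blocks $\mathbf z_v^\uparrow,\mathbf z_v^\downarrow\in\mathbb R^g$, except that at the root both symbols denote the same block. Unused coordinates are updated to zero. Let $\mathbf z_v^\uparrow[k+1]$ be the sum of $\mathbf z_c^\uparrow[k]$ over the children $c$ of $v$ in the in-tree. For $v\ne\rho$, let $\mathbf z_v^\downarrow[k+1]=\mathbf z_{p(v)}^\downarrow[k]$, where $p(v)$ is the parent in the out-tree.

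In the unforced network, the upward blocks vanish from time $D+1$ on, and the downward blocks from time $q$ on. The block of $\mathbf G_{vt}(\lambda)$ that leads from $\mathbf z_t^\uparrow$ to $\mathbf z_v^\downarrow$ is $\lambda^{q-1-\dist(t,\rho)-\dist(\rho,v)}\mathbb I_g$.

(ii) Use one breadth-first tree rooted at $\rho$, with parent map $p$ and the convention $\mathbf z_{p(\rho)}=0$. Set
\[
\mathbf z_v[k+1]=\varepsilon\mathbf z_{p(v)}[k]+\sum_{c:\,p(c)=v}\big(\mathbf z_c[k]-\varepsilon\mathbf z_v[k-1]\big),
\]
where $\mathbf z_v[-1]$ is the initial content of the private register of $v$. The quantities $\mathbf z_v^\uparrow[k]=\mathbf z_v[k]-\varepsilon\mathbf z_{p(v)}[k-1]$ obey the upward recursion of (i). They vanish from time $D+1$ on, and so every $\mathbf z_v$ vanishes from time $q$ on. The gain is
\[
\mathbf G_{vt}(\lambda)=\sum_w\varepsilon^{\dist(w,v)}\lambda^{q-1-\dist(t,w)-\dist(w,v)}\,\mathbb I_d,
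\]
where $w$ ranges over the common ancestors of $t$ and $v$, a vertex being its own ancestor. The powers of $\varepsilon$ are distinct, so the gain is invertible for small $\varepsilon>0$.
\end{proof}

For a directed network with $d<2g$, we use the spare width in a different way. We cut the network into small parts, and shift the coordinates of a message whenever it passes from one part to another. A few shifts cost only spare dimensions, whereas many shifts erase a transient entirely. This requires routes that rarely change part, and a single partition must serve both the inward and the outward routes. Put
\[
L=\lceil2\log_2(n+1)\rceil .
\]
The proof of the next lemma assigns each vertex to the first set that contains it in a random order, as in~\cite{CKR}, and uses backwards analysis~\cite{Seidel}.

\begin{lemma}\label{partition}
Let $\mathcal G$ have diameter at most $D$, and let $\mathcal R\subseteq\mathcal V$ with $1\le|\mathcal R|\le n$. There is a set $\mathcal S\supseteq\mathcal R$, partitioned into parts of size at most $2D$, with the following property. For all $t\in\mathcal R$ and $v\in\mathcal S$, some walk from $t$ to $v$ within $\mathcal S$ uses at most $3L$ crossing links, that is, links between different parts. \hfill$\diamond$
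\end{lemma}

\begin{proof}
Fix a sensor $\rho$. For each $t\in\mathcal R$, fix a closed walk $\mathcal C_t$ through $\rho$ and $t$ with at most $2D$ vertices. Order $\mathcal R$ uniformly at random as $t_1,\dots,t_r$. Let $\mathcal S_k$ be the set of vertices on $\mathcal C_{t_1},\dots,\mathcal C_{t_k}$, with $\mathcal S_0=\emptyset$, and let $\mathcal P_k=\mathcal S_k\setminus\mathcal S_{k-1}$.

For a fixed $t\in\mathcal R$, construct a walk to $\rho$ as follows. Start at $w_r=t$. For $k=r,\dots,2$, we are at a vertex $w_k\in\mathcal S_k$. If $w_k\in\mathcal S_{k-1}$, put $w_{k-1}=w_k$. Otherwise, follow $\mathcal C_{t_k}$ from the first occurrence of $w_k$ until it first meets $\mathcal S_{k-1}$, and call that vertex $w_{k-1}$. Such a vertex exists because $\rho\in\mathcal S_{k-1}$. This segment stays in $\mathcal P_k$ until its last link, so it uses exactly one crossing link. Finally, go from $w_1$ to $\rho$ along $\mathcal C_{t_1}$, which lies in $\mathcal P_1$. Let $X$ be the total number of crossing links.

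Condition on $t_r,\dots,t_{k+1}$. These determine the sets $\mathcal S_r,\dots,\mathcal S_k$ and the walk up to $w_k$. A crossing occurs at stage $k$ only if $t_k$ is the unique one of the $k$ remaining elements whose closed walk contains $w_k$. This has conditional probability at most $1/k$. Consequently,
\[
\mathbb E\,2^X\le\prod_{k=2}^r\Big(1+\frac1k\Big)=\frac{r+1}2,
\qquad\text{and hence}\qquad
\mathbb P(X>L)\le\frac{r+1}{2^{L+2}} .
\]
Following the closed walks backward gives a walk from $\rho$ to $t$ with the same bound. Since $2r(r+1)<2^{L+2}$, there is an order for which each of these $2r$ walks has at most $L$ crossing links.

Fix that order. Let $\mathcal S$ be the set of vertices on the $2r$ walks, and take as parts the nonempty sets $\mathcal P_k\cap\mathcal S$. Each $v\in\mathcal S$ lies on the walk from $\rho$ to some $t'\in\mathcal R$, or on the walk from $t'$ to $\rho$. An initial segment of the concatenation of the walks from $t$ to $\rho$, from $\rho$ to $t'$ and from $t'$ to $\rho$ therefore reaches $v$, with at most $3L$ crossing links.
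\end{proof}

\begin{theorem}\label{spare}
Let the plant have multiplicity at most $g$, let $\mathcal G$ have diameter at most $D$, and suppose that $e=d-g\ge3L$. There is a protocol of width $d$, with private memory, whose recovery time is at most
\[
n+\Big(\frac{12Ld}{e}+3\Big)D .
\]
\hfill$\diamond$
\end{theorem}

\begin{proof}
Apply Lemma~\ref{partition} to $\mathcal R=\bigcup_{\lambda\in\Lambda}\mathcal B_\lambda$. Let $\mathbf E$ be the adjacency matrix of the links inside the parts, with diagonal blocks $\mathbf E_{\mathcal P}$, and let $\mathbf E'$ be that of the crossing links. Put $\sigma=\lfloor e/(3L)\rfloor\ge1$ and $\nu=\lceil d/\sigma\rceil$. Let $\mathbf N$ be the $d\times d$ matrix that shifts coordinates by $\sigma$ places, filling with zeros. Then
\[
\mathbf N^\nu=0\qquad\text{and}\qquad\rank\mathbf N^{3L}=d-3L\sigma\ge g .
\]

\emph{The protocol.} For a part $\mathcal P$ and a sensor $j\in\mathcal P$, define
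\[
\chi_{\mathcal P}(\theta)=\det(\mathbb I-\varepsilon\theta\mathbf E_{\mathcal P})=\sum_{\tau=0}^{|\mathcal P|}\chi_{\mathcal P,\tau}\theta^\tau,
\qquad
\bar{\mathbf z}_j[k]=\sum_{\tau=0}^{|\mathcal P|}\chi_{\mathcal P,\tau}\,\mathbf z_j[k-\tau].
\]
An out-neighbor of $j$ computes $\bar{\mathbf z}_j[k]$ from stored messages. Its registers have arbitrary initial contents, but the computed value is correct from time $2D$ on. A sensor $i\in\mathcal S$ uses the update
\begin{equation}\label{shift}
\mathbf z_i[k+1]=\varepsilon\sum_{j\in\mathcal S}\mathbf E_{ij}\mathbf z_j[k]+\mathbf N\sum_{j\in\mathcal S}\mathbf E'_{ij}\bar{\mathbf z}_j[k].
\end{equation}
A sensor outside $\mathcal S$ copies the message of its parent in a shortest-path forest directed away from $\mathcal S$. Let $\pi(v)\in\mathcal S$ be the root above $v$, and let $\delta(v)\le D$ be the depth of $v$. For $v\in\mathcal S$, these are $v$ and $0$.

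\emph{The filter.} Consider any trajectory of the unforced network. Suppose that the last term of~\eqref{shift} lies in $\im\mathbf N^a$ for all $i\in\mathcal S$ and all $k\ge k_0$. Modulo $\im\mathbf N^a$, the messages in each part $\mathcal P$ then evolve by the matrix $\varepsilon\mathbf E_{\mathcal P}$ from time $k_0$ on. Its characteristic polynomial is $s^{|\mathcal P|}\chi_{\mathcal P}(1/s)$. By the Cayley--Hamilton theorem, $\bar{\mathbf z}_j[k]\in\im\mathbf N^a$ for all $j\in\mathcal S$ and $k\ge k_0+2D$. From that time on, the last term of~\eqref{shift} lies in $\im\mathbf N^{a+1}$.

The supposition holds for $a=1$ and $k_0=0$, whatever the registers contain. By induction, $\bar{\mathbf z}_j[k]=0$ for all $k\ge2D\nu$. Put $q=2D\nu+D$ and
\[
\mathbf f_v=\sum_{\tau=0}^{|\mathcal P|}\chi_{\mathcal P,\tau}\,\mathbf z_v[q-\tau],\qquad\text{where }\pi(v)\in\mathcal P .
\]
In the unforced network, $\mathbf f_v=\bar{\mathbf z}_{\pi(v)}[q-\delta(v)]=0$. So this is a filter of length $q$.

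\emph{The gains.} Fix $\lambda\in\Lambda$ and $t\in\mathcal R$. Let $\mathbf Y=(\lambda\mathbb I-\varepsilon\mathbf E)^{-1}$, and let $\mathbf\Delta$ be diagonal with entry $\chi_{\mathcal P}(1/\lambda)$ at each sensor of $\mathcal P$. Note that $\mathbf\Delta=\mathbb I+O(\varepsilon)$. With the input $\lambda^k\bbeta$ at $t$, equation~\eqref{shift} has the solution
\[
\mathbf z_u[k]=\lambda^k\sum_{a=0}^{\nu-1}\gamma_a(u)\,\mathbf N^a\bbeta,
\qquad
\gamma_a(u)=\big[(\mathbf Y\mathbf E'\mathbf\Delta)^a\mathbf Y\big]_{ut},\quad u\in\mathcal S .
\]
By Lemma~\ref{partition}, some walk from $t$ to $u$ in $\mathcal S$ has $a\le3L$ crossing links, and $3L<\nu$. Among the walks with exactly $a$ crossing links, let $b$ be the least number of other links, and let $c\ge1$ be the number of walks attaining it. Expanding $\mathbf Y$ as in~\eqref{resolvent} gives
\[
\gamma_a(u)=c\,\lambda^{-a-b-1}\varepsilon^b+O(\varepsilon^{b+1}),
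\]
which is nonzero for small $\varepsilon>0$. Fix one $\varepsilon$ that is small enough for all $\lambda$, $t$ and $u$. Since $\mathbf N$ is nilpotent, $\sum_a\gamma_a(u)\mathbf N^a$ equals $\mathbf N^{a_0}$ times an invertible matrix, for some $a_0\le3L$. Its rank is therefore at least $g$. The gain $\mathbf G_{vt}(\lambda)$ is this matrix for $u=\pi(v)$, multiplied by the nonzero scalar $\lambda^{q-\delta(v)}\chi_{\mathcal P}(1/\lambda)$.

Lemma~\ref{decode} now gives recovery time at most $n+q$. Finally, $\sigma\ge e/(6L)$, so $\nu\le6Ld/e+1$ and $q\le(12Ld/e+3)D$.
\end{proof}

We can now state the trade-off between time and width.

\begin{theorem}\label{summary}
Let $1\le g\le n$ and $D\ge1$, and write $T^*=T^*(n,g,d,D)$. If $d\ge2g$, then
\[
n+D\le T^*\le n+2D+1 .
\]
If $g\le d\le2g$, put $e=d-g$ and $\kappa=\min\{n/g,\,g/e\}$, with $g/0=\infty$. Then:
\begin{enumerate}
\item[(i)] $T^*\ge(n+\kappa D)/55$;
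\item[(ii)] $T^*\le n+3\kappa D$ if $e\le g^2/n$, and in particular if $d=g$;
\item[(iii)] $T^*\le n+27L\kappa D$ if $e\ge3L$ or $g\ge\sqrt n$. \hfill$\diamond$
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that $T^*\ge n+D$ for every width. Take a path of $D+1$ sensors with reciprocal links, and a diagonal plant with $n$ distinct nonzero eigenvalues. One end of the path measures the sum of the coordinates, and the other sensors measure nothing. If all sensors start at zero, then the data available at the other end after $T$ steps are a linear function of $\max\{T-D,0\}$ measurements. Hence $T-D\ge n$. Together with Theorem~\ref{double}(i), this settles the case $d\ge2g$.

Now let $g\le d\le2g$, so that $1\le\kappa\le n$.

(i) Since $T^*\ge n$, it suffices to show that $T^*\ge\kappa D/54$. If $\kappa<8$ or $D<8$, then $\kappa D\le8(n+D)\le8T^*$. Otherwise, take $K=\lfloor\kappa/4\rfloor\ge\max\{2,\kappa/6\}$ and $\ell=\lfloor D/2\rfloor\ge\max\{4,4D/9\}$. The instance $\mathcal I(K,\ell,g)$ has order at most $n$ and diameter at most $D$, and $Ke/g\le1/4$. Theorem~\ref{lower} gives $T^*\ge K\ell/4\ge\kappa D/54$.

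(ii) Theorem~\ref{nospare} gives $T^*\le n+3(n/g)D$ for every $d\ge g$. If $e\le g^2/n$, then $\kappa=n/g$.

(iii) By (ii), we may assume that $\kappa=g/e$. If $e\ge3L$, apply Theorem~\ref{spare} and note that $12Ld/e+3\le24L\kappa+3\le27L\kappa$. If $e<3L$ and $g\ge\sqrt n$, apply Theorem~\ref{nospare} and note that $3n/g\le3g=3e\kappa\le9L\kappa$.
\end{proof}

\section{ILLUSTRATIVE EXAMPLE}\label{sec:example}

Consider $\mathcal I(n,n,1)$ with $n\ge4$. It has $m=n^2+2$ sensors and diameter at most $D=2n$. The plant is diagonal with distinct eigenvalues and the graph is strongly connected, so the scheme of~\cite{APJP16} applies without added links. The table compares the available bounds.

\begin{center}
\begin{tabular}{lcc}
\hline
Protocol & Recovery time & For $n=100$\\
\hline
Scheme of~\cite{APJP16} & $\le n^2+n+2$ & $\le10102$\\
Any protocol of width one (Theorem~\ref{lower}) & $\ge n^2/2$ & $\ge5000$\\
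Width two, no private memory (Theorem~\ref{double}(i)) & $\le5n+1$ & $\le501$\\
Width one, links made reciprocal (Theorem~\ref{double}(ii)) & $\le5n+1$ & $\le501$\\
\hline
\end{tabular}
\end{center}

Thus, on this family, one may drop the requirement of learning the sensor states, optimize all weights and add unlimited private memory, and still gain at most a factor $2+o(1)$ over~\cite{APJP16}. A second broadcast scalar gains a factor of order $\sqrt m$.

The same instance shows that the lower bound needs both exact recovery and unknown initial states. Use the scalar scheme with weight matrix $\varepsilon\mathbf E$, where $\mathbf E$ is the adjacency matrix of $\mathcal G$. For $D+1\le k\le D+n$ and bounded initial conditions,
\[
z_v[k]=\sum_{j=1}^n\alpha_{vj}\lambda_j^k\,x_j[0]+O(\varepsilon^{D+1}),
\qquad
\alpha_{vj}=[(\lambda_j\mathbb I-\varepsilon\mathbf E)^{-1}]_{v\,t_{j1}} .
\]
By~\eqref{resolvent}, $1/\alpha_{vj}=O(\varepsilon^{-D})$. Solving this Vandermonde system gives $\mathbf x[0]$ with error $O(\varepsilon)$ within $n+D+1$ steps. If all sensors are known to start at zero, the estimate is $(\mathbb I+O(\varepsilon))\mathbf x[0]$, which determines $\mathbf x[0]$ exactly for small $\varepsilon$. The delay of order $nD$ is therefore the cost of exact recovery without initialization, which is the guarantee that~\cite{APJP16} sets out to provide.

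\section{CONCLUSIONS AND FURTHER RESEARCH}\label{sec:concl}

We studied how quickly linear time-invariant sensors on a strongly connected directed network can recover a plant exactly when their initial states are unknown to one another. For plants of multiplicity at most $g$, the optimal worst-case time is $\Theta(n+nD/g)$ at width $g$ and $\Theta(n+D)$ at width $2g$ or more. At both ends it is attained without private memory. Additional sensor states therefore improve the worst-case order of the scalar scheme only if they are broadcast. Between the two ends, the lower bound~\eqref{law} is tight within a factor $O(\log n)$ when $d-g\ge3L$ or $g\ge\sqrt n$.

Two gaps remain. We do not know whether the logarithmic factor in Theorem~\ref{spare} is necessary. Also, when $g<\sqrt n$ and $0<d-g<\min\{g,3L\}$, our bounds can be far apart. The smallest case is $g=2$ and $d=3$, where the optimal worst-case time lies between $\Omega(n+D)$ and $O(nD)$. Finally, several of our protocols use small weights, and we make no claim about their sensitivity to noise.

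\end{document}
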